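# A sampling threshold for smooth non-negative tensor factorization with quadratic penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durand, Roueff, Jicquel and Paul showed that variation penalties on all modes give non-negative tensor factorization a global optimum as soon as one entry is observed. We determine how many entries are needed for this optimum to recover a smooth tensor. We consider $N$ modes of size $I$, $R$ components with Euclidean normalization, a quadratic variation or equispaced spline penalty, and uniformly sampled observations in $[0,1]$. We give an explicit threshold $M_*$, sharp up to constants independent of $I$ and $R$. Far below it, every global optimum is nearly constant (affine, for splines) along some mode, for every non-zero choice of the penalty weights. Far above it, with suitable weights, every global optimum is accurate. For the quadratic variation and $N\ge3$, the threshold goes from $I^{1-2/N}$ at rank one to $I^{N/2-1}$ at large rank, along a piecewise power law. Normalizing the factors by the maximum norm removes the dependence on $I$ and $R$.

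**Index Terms:** Non-negative tensor decomposition, missing values, smoothness, sample complexity, lower bounds.

## I. Introduction

Smoothness is often the main source of information when most entries of a tensor are missing. For non-negative tensor factorization (NTF), Durand, Roueff, Jicquel and Paul [1] gave this principle a precise form by characterizing the masks for which their penalized criterion is coercive. If the variation of every factor is penalized, one observed entry suffices, whatever the size, order and rank of the tensor.

We ask how far this existence guarantee can be improved toward a recovery guarantee. A smooth function can be estimated to a given accuracy from a number of samples that does not depend on the grid on which it is displayed. One could hope that the optimum of [1] has the same property.

For the quadratic penalties and the Euclidean normalization used in the experiments of [1], we show that the answer depends on the number of smooth modes. The property holds for two modes with the quadratic variation, and for up to four modes with splines. With more modes it fails, because products of comb-shaped factors interpolate the data at a negligible cost. We find the order of the sample size at which this stops, for every rank and without logarithmic loss.

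### A. Related work

The penalty of [1] extends that of Yokota, Zhao and Cichocki [2]. Statistical guarantees are available for other estimators, for instance when smooth factors are expanded on a prescribed basis [3]. Without smoothness, non-negative completion is possible from a number of samples linear in $I$ [4]. At fixed rank our threshold is sublinear, so most slices contain no observation.

Degeneracy through spikes is well known in Laplacian semi-supervised learning [5]. Calder, Slepčev and Thorpe [6] located the transition on random geometric graphs, at a labeling rate equal to the squared length scale. On our grid this scaling would mean $I^{N-2}$ samples. Their problem has no rank constraint.

The closest work on tensors is that of Karakasis and Sidiropoulos [7]. They observed that low-rank products of splines can interpolate data with very small Dirichlet energy, and proposed localized energies as a remedy. Cheap interpolation is therefore a known phenomenon. Our contribution is its threshold in terms of resolution and rank, with a matching recovery theorem. We know of no earlier result of this kind for the criteria of [1], [2].

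Our counting argument borrows two ideas from sparse random graphs: separating heavy and light coordinates [8], and deleting crowded vertices [9]. See [10] for related results on spectral norms of random tensors. The effect of duplicating components on a quadratic penalty is familiar from dropout [11].

### B. Notation

We write $[I]=\{1,\dots,I\}$ and view tensors as functions on $[I]^N$. The outer product is $\circ$. For vectors and tensors, $\|\cdot\|$ is the *root mean square* of the entries, and distances refer to this norm. With $\Delta$ the forward difference, we set
$$|\mathbf a|_s^2=I^{2s-1}\sum_{i=1}^{I-s}(\Delta^s\mathbf a)_i^2,\qquad 
\|\mathbf H\|_{\rm Hol}=\|\mathbf H\|_\infty+\max_{x\ne x'}\frac{|\mathbf H(x)-\mathbf H(x')|}{(\|x-x'\|_\infty/I)^{1/2}} .$$
The space $\mathcal V_n$ consists of the tensors that are polynomial of degree less than $s$ in their $n$-th index, and $\mathcal V=\bigcap_n\mathcal V_n$. The constants $C$, and those implied by $\lesssim$, depend only on $N$.

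Section II defines the model, Section III states the results and Section IV gives examples. All proofs are in Section VI.

## II. Loss and sampling model

Fix $N\ge2$, $I\ge3$, $R\ge1$ and $s\in\{1,2\}$. For $s=1$, let $\mu=|\cdot|_1$ be the quadratic variation semi-norm. For $s=2$, let $\mu(\mathbf a)$ be the $L^2$ norm of the second derivative of the natural cubic spline with values $a_i$ at the knots $i/(I+1)$. In both cases,
$$|\mathbf a|_s\le\mu(\mathbf a)\le3|\mathbf a|_s\le3(2I)^s\|\mathbf a\|. \tag{1}$$
Indeed, for $s=2$ we have $\mu^2(\mathbf a)=(I+1)^3(\Delta^2\mathbf a)^\top\mathbf G^{-1}\Delta^2\mathbf a$, where $\mathbf G$ is tridiagonal with entries $1/6,2/3,1/6$ [12, Theorem 2.1]. The spectrum of $\mathbf G$ lies in $[1/3,1]$.

A parameter $\theta\in\Theta$ consists of weights $\lambda_r\ge0$ and factors $\mathbf a_r^{(n)}\in\mathbb R_+^I$ with $\nu(\mathbf a_r^{(n)})=1$, for $r\in[R]$ and $n\in[N]$. Unless otherwise stated, $\nu=\|\cdot\|$. Define
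$$\mathbf T_\theta=\sum_{r=1}^R\lambda_r\,\mathbf a_r^{(1)}\circ\dots\circ\mathbf a_r^{(N)},\qquad P_n(\theta)=\sum_{r=1}^R\lambda_r^2\mu^2(\mathbf a_r^{(n)}).$$

We observe values $y_1,\dots,y_M\in[0,1]$ at independent uniform indices $x_1,\dots,x_M\in[I]^N$. For $\boldsymbol\alpha\in\mathbb R_+^N$, the criterion is
$$f_{\boldsymbol\alpha}(\theta)=\frac1M\sum_{j=1}^M\big(y_j-\mathbf T_\theta(x_j)\big)^2+\sum_{n=1}^N\alpha_nP_n(\theta). \tag{2}$$
Up to an additive constant, this is Problem (6) of [1] with $d=p=2$. The squared weight of an index is the fraction of samples falling there, and its data value is their mean. Our scaling of $\mu$ and $\nu$ only rescales $\boldsymbol\alpha$.

A factorization $\theta'$ with $G\le R$ components can be turned into an element $\theta\in\Theta$ by cutting each component into $\lfloor R/G\rfloor$ equal parts and padding with zero weights. The tensor is unchanged, and
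$$R\,P_n(\theta)\le2G\,P_n(\theta'). \tag{3}$$
We therefore measure smoothness by
$$S(\theta)=R\sum_nP_n(\theta),\qquad \mathcal Y(B)=\{\mathbf T_\theta:\theta\in\Theta,\ S(\theta)\le B^2\}.$$
By (3), a fixed sum of $R_0$ products of non-negative $C^s$ functions on $[0,1]$, sampled on the grid, belongs to a single class $\mathcal Y(B)$ for all $I$ and all $R\ge R_0$.

**Remark II.1 (existence).** Suppose that all $\alpha_n>0$. For $s=1$, a minimizer exists by [1, Theorem III.2]. For $s=2$, the admissibility claimed in [1, Lemma III.1(ii)] does not hold: the non-negative vector $a_i=i-1$ has a zero entry and zero semi-norm.

Assume, however, that some $x_j$ has no coordinate in $\{1,I\}$. Then $\prod_n a^{(n)}(x_{j,n})^2+\sum_n\alpha_n\mu^2(\mathbf a^{(n)})$ is positive on the compact set of normalized factors. By non-negativity of the components, (2) is coercive and has a minimizer. This argument works for any norm $\nu$, and the assumption fails with probability at most $(1-3^{-N})^M$.

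## III. Sampling threshold for the global optimum

**Definition III.1.** If $N\le2s$, let $M_*=1$. If $N>2s$, let
$$\bar R=\min(R,I^{N/2-s}),\qquad k_*=\max_{0\le\ell<N}\left(\frac{I^{N-2s}}{\bar R\,\max(\bar R,I^\ell)}\right)^{1/(N-\ell)},\qquad M_*=\bar R\,k_*,$$
where $\ell$ ranges over integers. Note that $1\le k_*\le I$.

Our first result is the lower bound.

**Theorem III.2.** *Let $N>2s$ and $\varepsilon=M/M_*\le1$. With probability at least $1-C\varepsilon^{1/2}$, the following holds simultaneously for all values $y_j\in[0,1]$, all non-zero $\boldsymbol\alpha\in\mathbb R_+^N$ and all global minimizers $\hat\theta$ of (2).*

1. *If $\alpha_n=\max_m\alpha_m$, then $\operatorname{dist}(\mathbf T_{\hat\theta},\mathcal V_n)\le\sqrt N\,\varepsilon^{1/4}$.*
2. *If all the $\alpha_n$ are equal, then $\operatorname{dist}(\mathbf T_{\hat\theta},\mathcal V)\le N\varepsilon^{1/4}$.*

Since the event does not depend on $\boldsymbol\alpha$, the theorem covers weights selected by cross validation or by an oracle. For $s=1$ and equal weights, the completed tensor is nearly constant.

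The next result shows that the order of $M_*$ is optimal.

**Theorem III.3.** *For $B\ge1$ and $\varepsilon\in(0,1)$, there are $\tau,A_0>0$, depending only on $N,B,\varepsilon$, with the following property. Let $\mathbf Y\in\mathcal Y(B)$, and let the pairs $(x_j,y_j)$ be i.i.d. with $x_j$ uniform, $y_j\in[0,1]$ and $\mathbb E[y_j\mid x_j]=\mathbf Y(x_j)$. Take $\alpha_n=\tau R$ for all $n$. If $M\ge A_0M_*$, then with probability at least $1-\varepsilon$, (2) has a global minimizer and every global minimizer satisfies*
$$\|\mathbf T_{\hat\theta}-\mathbf Y\|\le\varepsilon .$$

The normalizing norm plays no role in the existence theorem of [1], but it matters for recovery.

**Theorem III.4.** *If $\nu=\|\cdot\|_\infty$ is used both in (2) and in the definition of $\mathcal Y(B)$, then Theorem III.3 holds for every $N\ge2$ with $M_*$ replaced by $1$.*

The integer $\ell$ in Definition III.1 has a simple meaning. To interpolate the data cheaply, one distributes the samples among the components. Sorting them by their first $\ell$ coordinates shrinks the supports of $\ell$ factors. The other factors are combs with one tooth per sample. Theorem III.3 shows that no other arrangement changes the order of the threshold.

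## IV. Examples

### A. Values of the threshold

For $N>2s$, we have $M_*=I^{1-2s/N}$ when $R=1$, and $M_*=I^{N/2-s}$ when $R\ge I^{N/2-s}$. For the quadratic variation, the first cases are as follows.

| Order | Rank | $M_*$ |
|---|---|---|
| $N=2$ | any | $1$ |
| $N=3$ | any | $\min\{(RI)^{1/3},I^{1/2}\}$ |
| $N=4$ | any | $\min\{(RI)^{1/2},I\}$ |
| $N=5$ | $R\le I^{2/3}$ | $(RI)^{3/5}$ |
| $N=5$ | $I^{2/3}\le R\le I$ | $R^{3/4}I^{1/2}$ |
| $N=5$ | $I\le R\le I^{3/2}$ | $R^{1/2}I^{3/4}$ |
| $N=5$ | $R\ge I^{3/2}$ | $I^{3/2}$ |

For $N=5$, the function $\log M_*$ is neither convex nor concave in $\log R$.

### B. A rank-one tensor attaining the threshold

Take $\mathbf Y(x)=\prod_n(x_n/I)^2$, observed without noise. For both normalizations, it lies in a class $\mathcal Y(B)$ with $B\lesssim1$.

The vector $((i/I)^2)_i$ has squared norm at least $1/5$. Its squared distance to the affine vectors is $(I^2-1)(I^2-4)/(180I^4)$. Hence $\operatorname{dist}(\mathbf Y,\mathcal V_n)\gtrsim1$ for all $n$.

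If $N>2s$ and $M/M_*\to0$, the error of every global minimizer therefore stays bounded away from zero, with probability tending to one, for all non-zero weights. If $M/M_*\to\infty$, suitable weights make the error tend to zero in probability. With the maximum norm, $M\to\infty$ is enough.

## V. Conclusion

For quadratic smoothness penalties, modes of equal size and uniform sampling, the global optimum of smooth NTF becomes informative at a sample size of order $M_*$. The growth of $M_*$ with resolution and rank cannot be removed by tuning the weights, but it is removed by normalizing with the maximum norm. These results concern global minimizers and do not assert that a given algorithm finds one. We have not treated non-quadratic penalties, the best constants, or the rate of convergence above the threshold.

## VI. Proofs

### A. Preliminary results

A *scale* is a power of two $K$ with $2\le K\le I$. For each scale, fix a partition of $[I]$ into $K$ intervals whose sizes lie between $I/(2K)$ and $2I/K$.

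**Lemma VI.1.** *Let $\mathbf a\in\mathbb R^I$.*

1. *There is a polynomial $\mathbf q$ of degree less than $s$ such that $\|\mathbf a-\mathbf q\|_\infty\le|\mathbf a|_s$, $\|\mathbf a-\mathbf q\|_{\rm Hol}\le2|\mathbf a|_s$ and $\|\mathbf q\|_{\rm Hol}\lesssim\|\mathbf a\|+|\mathbf a|_s$.*
2. *The intervals $J$ of scale $K$ satisfy $\sum_J\max_{i\in J}a_i^2\lesssim K(\|\mathbf a\|^2+K^{-2s}|\mathbf a|_s^2)$.*

*Proof.* On an interval $J$ of $m$ points, let $\mathbf q$ of degree less than $s$ interpolate $\mathbf a$ at the first $\min(s,m)$ points. Summing differences $s$ times and using the Cauchy–Schwarz inequality gives
$$\max_J|a_i-q_i|^2\le m^{2s-1}\sum_{i:\ i,\,i+s\in J}(\Delta^s\mathbf a)_i^2. \tag{4}$$
Expanding an affine function about the midpoint of $J$ shows that
$$\max_Jq_i^2\le\frac4m\sum_Jq_i^2. \tag{5}$$
Thus $\max_Ja_i^2$ is at most a constant times the sum of $m^{-1}\sum_Ja_i^2$ and the right-hand side of (4). Summing over $J$ proves Assertion 2.

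Now take $J=[I]$. The uniform bound in Assertion 1 is (4). The Hölder bound follows from Cauchy–Schwarz if $s=1$, and from $\|\Delta(\mathbf a-\mathbf q)\|_\infty\le|\mathbf a|_2/I$ if $s=2$. Finally, $\|\mathbf q\|_{\rm Hol}\lesssim\|\mathbf q\|_\infty\le2\|\mathbf q\|$ by (5). ∎

Applying (5) in each mode also gives $\|\mathbf V\|_\infty\le2^N\|\mathbf V\|$ for $\mathbf V\in\mathcal V$.

For $\theta\in\Theta$, set $\kappa_r=\max_n|\mathbf a_r^{(n)}|_s$. By (1) and Cauchy–Schwarz,
$$\sum_r\lambda_r\kappa_r\le S(\theta)^{1/2}. \tag{6}$$
Let $\mathbf U_{\theta,L}$ be the sum of the components with $\kappa_r>L$.

**Lemma VI.2.** *Let $S(\theta)\le B^2$ and $L\ge1$. Then $\mathbf T_\theta=\mathbf V+\mathbf H+\mathbf U$ with $\mathbf U=\mathbf U_{\theta,L}$ and*
$$\mathbf V\in\mathcal V,\qquad\|\mathbf H\|_{\rm Hol}\lesssim BL^{N-1},\qquad\|\mathbf U\|\le B/L .$$
*If $\nu=\|\cdot\|_\infty$, such a decomposition exists with $\mathbf U=0$.*

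*Proof.* The bound on $\mathbf U$ follows from (6). In a component with $\kappa_r\le L$, replace the factors one at a time by the polynomials of Lemma VI.1. The factors and the polynomials have Hölder norm $\lesssim L$, and this norm is submultiplicative. The component therefore differs from an element of $\mathcal V$ by a tensor of Hölder norm $\lesssim\lambda_r\kappa_rL^{N-1}$. Sum over $r$ using (6).

If $\nu=\|\cdot\|_\infty$, the same argument applies to the components with $\kappa_r\le L$. Each remaining component has factors bounded by one, with Hölder norm $\lesssim\kappa_r$. Its own Hölder norm is thus $\lesssim\lambda_r\kappa_r$, and it can be included in $\mathbf H$. ∎

The main task is to show that $\mathbf U$ is also small on the sample. At scale $K$, each $x\in[I]^N$ lies in a cell $z(x)\in[K]^N$. A *profile at scale $K$* is a function
$$\Phi(x)=K^{N/2-s}\prod_{n=1}^Nw_n(z_n(x))^{1/2},$$
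where $w_1,\dots,w_N$ are probability vectors on $[K]$.

**Lemma VI.3.** *Let $N>2s$, $A=M/M_*\ge2$ and $K_0\ge1$. There is a random set $\mathcal G\subset[M]$ with $\mathbb E(M-|\mathcal G|)\lesssim MA^{-1/3}$ and the following property. With probability at least $1-C/K_0$, every profile at every scale $K>K_0$ satisfies*
$$\frac1M\sum_{j\in\mathcal G}\min(\Phi(x_j),\bar R)\lesssim A^{-1/3}+K^{-1/(2N)} .$$

*Proof.* Let $\ell_0$ be the least positive integer with $I^{\ell_0}\ge\bar R$. Then $I^{\ell_0-1}\le\bar R$ and $\ell_0\le N-2s\le N-2$. The terms $\ell_0-1$ and $\ell_0$ in the definition of $k_*$ give
$$k_*^{N-\ell_0+1}\ge I^{N-2s}/\bar R^2,\qquad k_*^{N-\ell_0}\ge I^{N-2s-\ell_0}/\bar R. \tag{7}$$
For $\mathcal N\subset[N]$, call $(z_n(x))_{n\in\mathcal N}$ the $\mathcal N$-cell of $x$. Each $\mathcal N$-cell has probability at most $(2/K)^{|\mathcal N|}$.

**Step 1: removing crowded cells.** Put $\Lambda=A^{1/6}$ and $\zeta_K=M/K^{\ell_0}$. Let $j\in\mathcal G$ if, for every scale $K$ and every $\mathcal N$ of size $\ell_0$, the $\mathcal N$-cell of $x_j$ contains at most $(2^N+\Lambda)(1+\zeta_K)$ samples.

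Given $x_j$, the number of other samples in this cell is binomial with mean at most $2^N\zeta_K$. By Chebyshev's inequality, the condition for $(K,\mathcal N)$ fails with probability at most
$$2^N\Lambda^{-2}\zeta_K/(1+\zeta_K)^2 .$$
The $\zeta_K$ form a geometric sequence of ratio at most $1/2$, so $\sum_K\zeta_K/(1+\zeta_K)^2\lesssim1$. Hence $\mathbb P(j\notin\mathcal G)\lesssim A^{-1/3}$.

**Step 2: level sets.** Fix $K$ and let $t_K=K^{2s}\bar R^2$. For $t\in\{1,4,16,\dots\}$ with $t\le t_K$, we shall bound
$$n_t(\Phi)=\#\{j\in\mathcal G:\Phi(x_j)\ge\bar R\,t^{-1/2}\}.$$
For $0\le\ell\le N$, define
$$k=\lceil A^{1/2}k_*t^{1/3}\rceil,\qquad v_\ell=\frac{tK^{N-2s}}{\bar R^2k^{N-\ell}},\qquad\gamma_\ell=\frac{\bar R\,v_\ell}{t^{1/2}K^\ell}.$$
Suppose that $\Phi(x)\ge\bar Rt^{-1/2}$, that is, $\prod_nw_n(z_n)\ge1/v_N$. Let $\mathcal N=\{n:w_n(z_n)\ge1/k\}$ be the set of *heavy modes* of $x$, and let $\ell=|\mathcal N|$. Then
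$$\prod_{n\in\mathcal N}w_n(z_n)\ge1/v_\ell. \tag{8}$$
Since $N-\ell_0+1\ge3$ and $A>1$, the first inequality in (7) gives $v_{\ell_0-1}<1$. Consequently, (8) forces $\ell\ge\ell_0$, and we also have $v_{\ell_0}\le k$.

The second inequality in (7), together with $N-2s-\ell_0\ge0$ and $N-\ell_0\ge2$, gives
$$\gamma_{\ell_0}=\frac{t^{1/2}K^{N-2s-\ell_0}}{\bar R\,k^{N-\ell_0}}\le A^{-1}t^{-1/6}\le1 .$$
Moreover, $\gamma_N=K^{-s}(t/t_K)^{1/2}\le1$. The sequence $\gamma_\ell$ is geometric in $\ell$, so
$$\gamma_\ell\le\gamma_N^{1/N}\le K^{-1/N}(t/t_K)^{1/(2N)}\qquad(\ell_0<\ell\le N). \tag{9}$$

**Step 3: exactly $\ell_0$ heavy modes.** Fix $\mathcal N$ of size $\ell_0$. The left-hand side of (8) sums to one over the $\mathcal N$-cells, so at most $v_{\ell_0}$ cells satisfy (8). By the definition of $\mathcal G$, the number of its samples in these cells is
$$\lesssim\Lambda v_{\ell_0}(1+\zeta_K)\le\Lambda\big(k+t^{1/2}\gamma_{\ell_0}M/\bar R\big). \tag{10}$$

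**Step 4: more than $\ell_0$ heavy modes.** Fix $\mathcal N$ of size $\ell>\ell_0$, and round $w_n$ to $\hat w_n=\lfloor kw_n\rfloor/k$. Heavy coordinates lose at most a factor of two. The relevant $\mathcal N$-cells therefore lie in
$$D=\Big\{z:\prod_{n\in\mathcal N}\hat w_n(z_n)\ge2^{-N}/v_\ell\Big\},\qquad|D|\le2^Nv_\ell .$$
Each $k\hat w_n$ is a non-negative integer vector with sum at most $k$. As $\Phi$ varies, there are thus at most $(K+1)^{kN}\le K^{2kN}$ possible sets $D$.

For a fixed $D$, the number $Z$ of samples in $D$ is binomial with mean at most $m=4^Nt^{1/2}\gamma_\ell M/\bar R$. Let
$$u=eK^{1/(2N)}m+2N(2N+1)k. \tag{11}$$
Chernoff's bound gives $\mathbb P(Z\ge u)\le(em/u)^u\le K^{-(2N+1)k}$. Except with probability $K^{-k}$, all the sets $D$ therefore contain fewer than $u$ samples.

Since $k\ge t^{1/3}$, we have $\sum_tK^{-k}\lesssim1/K$. A union bound over $\mathcal N$, $t$ and the scales $K>K_0$ gives a total failure probability $\lesssim1/K_0$.

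**Step 5: summation.** We work outside this failure event. Since $M/\bar R=Ak_*$, we have $k\le2t^{1/3}A^{-1/2}M/\bar R$. Adding (10) and (11) over the sets $\mathcal N$, and using the bounds on $\gamma_\ell$, we obtain
$$t^{-1/2}n_t(\Phi)\lesssim\frac M{\bar R}\Big(A^{-1/3}t^{-1/6}+K^{-1/(2N)}(t/t_K)^{1/(2N)}\Big). \tag{12}$$
Every $\xi\ge0$ satisfies
$$\min(\xi,1)\le2t_K^{-1/2}+2\sum_{t\le t_K}t^{-1/2}\,\mathbf 1\{\xi\ge t^{-1/2}\},$$
where the sum runs over powers of four. Apply this to $\xi=\Phi(x_j)/\bar R$, sum over $j\in\mathcal G$ and multiply by $\bar R/M$. The first term contributes at most $2K^{-s}$. The two series arising from (12) are geometric, and the result follows. ∎

**Proposition VI.4.** *Let $N\ge2$, $A=M/M_*\ge2$, $B\ge1$ and $L\ge16$. Then*
$$\mathbb E\sup_{S(\theta)\le B^2}\frac1M\sum_{j=1}^M\min(\mathbf U_{\theta,L}(x_j),1)\lesssim B\big(A^{-1/4}+L^{-1/(4N)}\big).$$

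*Proof.* For a component with $\kappa_r>L$, let $K$ be the power of two in $(\kappa_r^{1/s}/4,\kappa_r^{1/s}/2]$. By (1), $K\le I$. Also $K>K_0:=L^{1/2}/4\ge1$, so $K$ is a scale.

Let $w_n$ be proportional to the maxima of $(\mathbf a_r^{(n)})^2$ on the intervals of this scale. Lemma VI.1 gives $a_r^{(n)}(x_n)^2\lesssim Kw_n(z_n(x))$. Since $\kappa_r\ge K^s$, the component is at most $e_r\Phi_r$, where $\Phi_r$ is a profile and $e_r=C\lambda_r\kappa_r$. By (6), $\sum_re_r\lesssim B$.

Suppose first that $N>2s$. We claim that
$$\min(e_r\Phi_r,1)\le(e_r+1/R)\min(\Phi_r,\bar R).$$
This is clear where $\Phi_r\le\bar R$. Since $\Phi_r\le I^{N/2-s}$, the inequality $\Phi_r>\bar R$ can hold only if $\bar R=R$, and then the right-hand side is at least one.

Sum over $r$ and apply Lemma VI.3, noting that $\sum_r(e_r+1/R)\lesssim B$. For $j\notin\mathcal G$, and on the failure event, bound $\min(\mathbf U_{\theta,L}(x_j),1)$ by one. The expectation is then $\lesssim B(A^{-1/3}+K_0^{-1/(2N)})$, as required.

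Suppose now that $N\le2s$, so that $A=M$ and $\Phi_r\le w_1(z_1)^{1/2}$. Let $\delta$ be the Kolmogorov distance between the empirical and true distributions of the first coordinate. Each interval of scale $K$ contains a fraction at most $2/K+2\delta$ of the samples. By Cauchy–Schwarz,
$$\frac1M\sum_j\Phi_r(x_j)\le(2/K_0+2\delta)^{1/2}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\delta\lesssim M^{-1/2}$. Multiplying by $e_r$ and summing over $r$ concludes the proof. ∎

### B. Proofs of Theorems III.2, III.3 and III.4

*Proof of Theorem III.2.* Let $\ell$ attain the maximum defining $k_*$. Put $h=N-\ell$ and $v=\max(1,I^\ell/\bar R)$, so that
$$v\,k_*^h=I^{N-2s}/\bar R^2. \tag{13}$$

**Grouping the samples.** We partition $[I]^\ell$ into boxes and choose a number $Q$ of labels.

- If $I^\ell\le\bar R$, the boxes are singletons and $Q=\lfloor\bar R/I^\ell\rfloor$. This includes $\ell=0$, with one box.
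- Otherwise, cut each of the $\ell$ axes into $\lfloor\bar R^{1/\ell}\rfloor$ intervals whose sizes differ by at most one, and take $Q=1$.

Give each sample an independent uniform label in $[Q]$. A *group* consists of the samples with a given label whose first $\ell$ coordinates lie in a given box.

In both cases there are $G\le\bar R$ groups, each box has $\lesssim v$ points, and $Q\le\bar Rv/I^\ell$. The size $m_g$ of group $g$ is binomial with mean $\lesssim M/\bar R=\varepsilon k_*$. Hence
$$\mathbb E\,m_g^h\lesssim\varepsilon k_*+(\varepsilon k_*)^h\lesssim\varepsilon k_*^h. \tag{14}$$

Say that $g$ *covers* sample $j$ if two conditions hold: the first $\ell$ coordinates of $x_j$ lie in the box of $g$, and for each $n>\ell$ some member $j'\ne j$ of $g$ has $x_{j',n}=x_{j,n}$.

The last $h$ coordinates of $x_j$ are independent of its first $\ell$ coordinates, of the labels and of the other samples. Only $Q$ groups have the required box. By (13) and (14), the probability that some sample is covered by some group is therefore
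$$\lesssim MQ\,\varepsilon k_*^hI^{-h}\le\varepsilon MI^{-2s}/\bar R=\varepsilon^2k_*I^{-2s}\le\varepsilon .$$

**An exact interpolant.** Assume that no sample is covered. Each sample $j$ then has a mode $n(j)>\ell$ in which no other member of its group shares its coordinate. For each group $g$, define vectors $\mathbf b_g^{(n)}\in[0,1]^I$ as follows.

- For $n\le\ell$, take the indicator of the $n$-th side of the box of $g$.
- For $n>\ell$, start with the indicator of $\{x_{j,n}:j\in g\}$. For every $j\in g$ with $n(j)=n$, replace the entry at $x_{j,n}$ by $y_j$.

The tensor $\mathbf b_g^{(1)}\circ\dots\circ\mathbf b_g^{(N)}$ equals $y_j$ at $x_j$ for $j\in g$. It vanishes at all other samples, since $g$ does not cover them. The sum over $g$ thus interpolates the data.

By (1), the contribution of $g$ to $P_n$ is
$$\mu^2(\mathbf b_g^{(n)})\prod_{n'\ne n}\|\mathbf b_g^{(n')}\|^2\lesssim I^{2s-N}v\,m_g^h .$$
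By (3), there is an interpolating $\theta_0\in\Theta$ such that, for all $n$,
$$RP_n(\theta_0)\le\Xi:=C\bar RI^{2s-N}v\sum_gm_g^h .$$
The variable $\Xi$ does not depend on the $y_j$, and $\mathbb E\,\Xi\lesssim\varepsilon$ by (13) and (14). Hence, with probability at least $1-C\varepsilon^{1/2}$, no sample is covered and $\Xi\le\varepsilon^{1/2}$.

**Comparison with a minimizer.** On this event, $f_{\boldsymbol\alpha}(\hat\theta)\le f_{\boldsymbol\alpha}(\theta_0)$ yields
$$\sum_n\alpha_nRP_n(\hat\theta)\le\varepsilon^{1/2}\sum_n\alpha_n .$$
Replacing the factors of mode $n$ by the polynomials of Lemma VI.1 gives
$$\operatorname{dist}(\mathbf T_{\hat\theta},\mathcal V_n)\le\sum_r\hat\lambda_r|\hat{\mathbf a}_r^{(n)}|_s\le(RP_n(\hat\theta))^{1/2}.$$
Assertion 1 follows. The orthogonal projections onto the $\mathcal V_n$ commute, so the distance to $\mathcal V$ is at most the sum of these distances. Cauchy–Schwarz then gives Assertion 2. ∎

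*Proof of Theorem III.3.* Let $\tau>0$ be such that $\eta:=\tau(B^2+1)\le1$, and put $B_1=\tau^{-1/2}\ge B$. Let $\varphi$ be the projection of $\mathbb R$ onto $[0,2]$, applied entrywise. Define
$$\Gamma=\sup_{\mathbf T\in\mathcal Y(B_1)}\Big|\frac1M\sum_j\big(y_j-\varphi(\mathbf T(x_j))\big)^2-\mathbb E\big(y_1-\varphi(\mathbf T(x_1))\big)^2\Big| .$$

**Accuracy when $2\Gamma\le\tau$.** The penalty equals $\tau S(\theta)$. Comparing a minimizer $\hat\theta$ with the zero tensor gives $\tau S(\hat\theta)\le1$, so $\mathbf T=\mathbf T_{\hat\theta}$ belongs to $\mathcal Y(B_1)$.

Applying $\varphi$ does not increase the empirical loss, and it leaves $\mathbf Y$ unchanged because $0\le\mathbf Y\le1$. Comparison with a factorization of $\mathbf Y$ therefore gives
$$\|\varphi(\mathbf T)-\mathbf Y\|^2+\tau S(\hat\theta)\le\tau B^2+2\Gamma\le\eta .$$
In particular, $S(\hat\theta)\le2B^2$, and the set $E=\{\mathbf T>2\}$ contains a fraction at most $\eta$ of the grid.

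Apply Lemma VI.2 with $L=\eta^{-1/(2N)}$. Since $\|\mathbf V\|_\infty\lesssim\|\mathbf V\|$, we have $\|\mathbf V+\mathbf H\|_\infty\lesssim\|\mathbf T\|+BL^{N-1}$. Thus
$$\|\mathbf T\mathbf 1_E\|\lesssim\eta^{1/2}\big(\|\mathbf T\|+BL^{N-1}\big)+B/L\lesssim\eta^{1/2}\|\mathbf T\|+B\eta^{1/(2N)} .$$
As $\|\mathbf T\|\le2+\|\mathbf T\mathbf 1_E\|$, for sufficiently small $\eta$ we obtain
$$\|\mathbf T-\mathbf Y\|\le\eta^{1/2}+\|\mathbf T\mathbf 1_E\|\lesssim B\eta^{1/(2N)} .$$
Fix $\tau=\tau(N,B,\varepsilon)$ so that this error is at most $\varepsilon$.

**Control of $\Gamma$.** Take a new parameter $L\ge16$ and an integer $K_1\ge1$. Decompose each tensor of $\mathcal Y(B_1)$ as in Lemma VI.2. Approximate $\mathbf H$ by a tensor $\mathbf H'$ that depends only on $(\lceil K_1x_n/I\rceil)_n$, with $\|\mathbf H-\mathbf H'\|_\infty\lesssim B_1L^{N-1}K_1^{-1/2}$. Then
$$|\varphi(\mathbf T)-\varphi(\mathbf V+\mathbf H')|\le\|\mathbf H-\mathbf H'\|_\infty+2\min(\mathbf U,1).$$

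The tensors $\mathbf V+\mathbf H'$ lie in a fixed linear space of dimension at most $d_1=2^N+K_1^N$. Over such a space, the expected uniform deviation of the clipped squared loss is $\lesssim(d_1/M)^{1/2}$. This is the standard entropy bound for a bounded VC-subgraph class composed with a Lipschitz loss [13, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1].

The loss is $4$-Lipschitz on $[0,2]$. With $A=M/M_*\ge2$, Proposition VI.4 and $\|\mathbf U\|\le B_1/L$ therefore give
$$\mathbb E\,\Gamma\lesssim B_1L^{-1/(4N)}+B_1L^{N-1}K_1^{-1/2}+B_1A^{-1/4}+(d_1/M)^{1/2}. \tag{15}$$
Recall that $M\ge A\ge A_0$. Choose $L$, then $K_1$, then $A_0$, so that $\mathbb E\,\Gamma\le\varepsilon\tau/4$. These choices depend only on $N,B,\varepsilon$. By Markov's inequality, $2\Gamma\le\tau$ with probability at least $1-\varepsilon/2$.

After increasing $A_0$, Remark II.1 provides a minimizer with probability at least $1-\varepsilon/2$. ∎

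*Proof of Theorem III.4.* The preceding proof used $M_*$ only through Proposition VI.4, to control $\mathbf U$ on the sample. For $\nu=\|\cdot\|_\infty$, Lemma VI.2 holds with $\mathbf U=0$. The first and third terms of (15) then disappear, and the same proof applies for $M\ge A_0$. ∎
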